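# The Exact Price of Unlimited Monitoring: Online FDR Control for Stationary Time Series from One Finite Calibration Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anomaly detector is often calibrated on a finite stretch of normal data and then run indefinitely without labels. This paper shows that the false discovery rate (FDR) of such a run can be controlled when the normal data form an arbitrary stationary process and the values of the anomalies drift arbitrarily, independently of that process. No mixing or ergodicity is required. The proposed detector applies the Benjamini–Hochberg (BH) procedure at a level $\beta$ to empirical $p$-values and decides by itself when its calibration has expired. At every horizon, its FDR is at most
$$\psi(\beta)=\beta\Big(1+\tfrac12\log\tfrac1\beta\Big)$$
plus an explicit remainder that vanishes as the calibration set grows. On ergodic series it asymptotically has the power of BH. The function $\psi$ is exact: no detector that reproduces BH on iid data has a smaller worst-case expected maximal false discovery proportion. The proof rests on a rigidity property of stationary processes. If their running averages follow a prescribed curve, up to translation, with non-negligible probability, then that curve is nearly a straight line.

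## 1. Introduction

### 1.1. Context

A monitoring system runs for much longer than the period on which it was calibrated. Its users need the share of false alarms to stay small during the whole run. When normal observations are iid, a calibration set of size $n$ describes them forever. A time series gives no such assurance, even if it is stationary, because it may contain regimes and cycles much longer than $n$.

Watching the stream for changes does not obviously help, since the anomalies can change too. A rise in extreme normal values may be offset by a fall in extreme anomalous ones. The observed distribution then stays constant while true alarms are replaced by false ones. The purpose of this work is to determine how much damage such hidden compensation can do.

### 1.2. Related works

The BH procedure [3] controls FDR when it is applied offline to conformal $p$-values, provided that the normal observations are exchangeable [2, 13, 15]. Online testing rules [8, 20], including those designed for time series [18], take valid $p$-values as their input.

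The closest work is that of Krönert, Célisse and Hattab [10]. They apply BH to subseries of empirical $p$-values and control the FDR of an infinite iid mixture, with calibration sets that are continually supplied with normal data. The level given to BH depends on the unknown mixture, and temporal dependence is studied by simulation. Their sequel [11] treats piecewise iid series with an ideal breakpoint detector.

For dependent data, conformal guarantees carry a penalty governed by mixing, switch or functional dependence coefficients [1, 17, 21]. These penalties do not vanish uniformly over stationary processes. Adaptive conformal inference [5] avoids distributional assumptions by reacting to its own errors, which an anomaly detector without labels cannot observe.

The difficulty addressed here lies in horizons much longer than the calibration set. The contributions are the following.

- A detector is built whose FDR is at most $\psi(\beta)+O(n^{-1/24})$, uniformly over horizons, stationary reference processes and drifts of the anomalies (Theorem 1). It asymptotically has the power of BH at level $\beta$ (Theorem 2).
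- The value $\psi(\beta)$ is shown to be optimal for every $\beta$ when the error is the expected maximum of the false discovery proportion. It is optimal to first order as $\beta\to0$ for the FDR at fixed times (Theorem 3).

Some tools are borrowed. Lemma 1 uses the recurrence argument behind Kac's lemma [9]. Proposition 2 uses a covering argument in the spirit of upcrossing inequalities [6], together with the mass-transport principle [12]. The similar expression $\beta(1+\log(1/\beta))$ occurs in Su's FDR-linking theorem [19], for the different problem of offline BH with adversarial non-null $p$-values.

### 1.3. Description of the paper

Section 2 presents the model and the detector. Section 3 deals with the beginning of the series, and Section 4 with the full series. Section 5 shows that other detectors cannot do better. All proofs are in the Appendix.

## 2. FDR control for stationary time series

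### 2.1. Statistical framework

Each observation is summarized by a real atypicity score, large values being suspicious. Anomalies follow the replacement model of robust time series analysis [14].

**Definition 1 (Stationary series with anomalies).** Let $Y$, $A$ and $Z$ be three independent processes:

- the reference process $(Y_t)_{t\in\mathbb Z}$ is strictly stationary;
- the labels $(A_t)_{t\ge1}$ are iid Bernoulli variables with parameter $\pi$;
- the anomalous values $(Z_t)_{t\ge1}$ are arbitrary.

The observed series is $X_t=(1-A_t)Y_t+A_tZ_t$, for $t\ge1$. The class of all such models is denoted by $\mathfrak M$. A model in which $Y$ and $Z$ are both iid is called an *iid mixture*.

The iid mixtures are the models of [10]. Neither $\pi$ nor the laws of $Y$ and $Z$ are known.

A detector receives the calibration set $Y_{1-n},\dots,Y_0$, which immediately precedes the monitoring period. It never receives a label. Its decision $d_t\in\{0,1\}$ depends on the calibration set, on $X_1,\dots,X_t$ and possibly on an independent random seed. Its errors are measured by
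$$FDP_T=\frac{\sum_{t\le T}d_t(1-A_t)}{1\vee\sum_{t\le T}d_t},\qquad FDR_T=\mathbb E[FDP_T],\qquad FDR^*=\mathbb E\Big[\sup_{T\ge n}FDP_T\Big].$$
The last criterion is the SupFDR of [20]. It bounds the FDR at any data-dependent time $T\ge n$, as well as the FDR of the infinite series.

When $Z$ is stationary, write $F_0(\tau)=\mathbb P(Y_1>\tau)$, $F_1(\tau)=\mathbb P(Z_1>\tau)$ and $F=(1-\pi)F_0+\pi F_1$. The benchmark for power is the population BH threshold [4] at level $\beta\in(0,1)$:
$$\tau_\beta=\inf\{\tau:F_0(\tau)<\beta F(\tau)\},\qquad\inf\emptyset=+\infty .$$

**Definition 2.** A sequence of detectors indexed by $n$ *reproduces* $BH_\beta$ if, in every iid mixture,
$$\lim_{n\to\infty}\ \limsup_{T\to\infty}\ \frac1T\sum_{t\le T}\mathbb P\big(d_t\ne\mathbb 1[X_t>\tau_\beta]\big)=0 .$$
It *has the power of* $BH_\beta$ if, in every iid mixture,
$$\liminf_{n\to\infty}\ \liminf_{T\to\infty}\ \frac1T\sum_{t\le T}\mathbb P(d_t=1,A_t=1)\ge\pi F_1(\tau_\beta).$$

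The first property implies the second.

### 2.2. Description of the method

The parameters are the level $\beta$, an integer $N\ge100$ that sets the accuracy, and a subseries length $m\ge N^{19}$. Throughout the paper,
$$n=N^5m,\qquad\varepsilon=N^{-9},\qquad\gamma=N^{-3},\qquad H=N^4 .$$
If $n$ is given instead, one may take $N=\lfloor n^{1/24}\rfloor$ and $m=\lfloor n/N^5\rfloor$, and discard the oldest calibration points.

The $j$-th subseries occupies the times $I_j=\{(j-1)m+1,\dots,jm\}$. Its empirical tail functions are
$$y_j(\tau)=\frac1m\sum_{t\in I_j}\mathbb 1[Y_t>\tau],\qquad x_j(\tau)=\frac1m\sum_{t\in I_j}\mathbb 1[X_t>\tau].$$
Let $C$ be the average of $y_j$ over the $N^5$ calibration subseries. The symbol $\|\cdot\|$ denotes the supremum norm.

> **Algorithm 1 (BH with an expiring calibration).**
>
> 1. *Calibration check.* If $\|y_i-y_j\|>\varepsilon$ for two calibration subseries, never raise an alarm.
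> 2. *Threshold.* After observing $I_1$, let $\hat\tau$ be the smallest $\tau$ such that
> $$C(\tau)+1/N\le\beta\,x_1(\tau).\tag{1}$$
> If there is none, never raise an alarm.
> 3. *Random start.* Draw $U$ uniformly from $\{1,\dots,N^2\}$.
> 4. *Monitoring.* For $t\in I_j$, set $d_t=1$ if and only if $j>U$, $X_t>\hat\tau$, and for all $1\le i<j$,
> $$\Big\|\frac{x_1+\dots+x_i}{i}-x_1\Big\|\le\varepsilon .\tag{2}$$

If $\tau$ satisfies (1), so does the largest calibration score not exceeding $\tau$. Hence the minimum in Step 2 is attained. This step amounts to applying $BH_\beta$ to the first $m$ empirical $p$-values, each increased by $1/N$.

Step 3 makes it unlikely that the FDP is evaluated just after the first few alarms. In Step 4, the first failure of (2) declares the calibration expired, and no further alarm is raised.

## 3. Local control of FDR with empirical $p$-values

Let $K\in\{1,2,\dots,\infty\}$ be the supremum of the integers $k$ such that (2) holds for all $i\le k$. For a horizon $T$, put
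$$k(T)=\min(\lfloor T/m\rfloor,K).$$
The detector is called *active* if it passes Steps 1 and 2. In that case, its alarms up to time $T$ lie in the subseries $U+1,\dots,k(T)+1$. They include every exceedance of $\hat\tau$ in the subseries $U+1,\dots,k(T)$.

Horizons shorter than the calibration set are handled by an elementary fact. A stationary process that has been stable for a long time is unlikely to change right away.

**Lemma 1.** Let $\Omega_1$ be the event that either the calibration check fails, or $\|y_i-y_j\|\le\varepsilon$ for all $0\le i,j\le H$. Then $\mathbb P(\Omega_1^c)\le2/N$.

**Proposition 1.** On $\Omega_1$, if $k(T)<H$ and $U\notin(k(T)-N,k(T)]$, then $FDP_T\le\beta+1/N$.

Both statements are proved in Appendix A.1. They cover the first $Hm=n/N$ observations. The argument cannot reach far beyond time $n$, because the reference process may then differ from its calibration set with probability close to one.

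## 4. Global control of FDR over the full time series

### 4.1. Which changes can remain hidden?

An informal example explains the function $\psi$. Suppose that the rate of large normal scores follows a very slow sawtooth, rising from $0$ to $1$ in suitable units. By stationarity, monitoring starts at a uniform phase $s\in(0,1)$. Suppose also that the rate of large anomalous scores falls at the same speed.

Whatever the phase, the observed distribution stays constant until the tooth ends or the large anomalous scores run out. Meanwhile, the share of normal points among new alarms grows linearly from $\beta$ to $\min(1,\beta/s)$. The expected FDP reached is therefore
$$\int_0^1\frac{\beta+\min(1,\beta/s)}2\,ds=\psi(\beta).$$

The next proposition shows that nothing worse can happen. Since the anomalies are independent of $Y$, the change that they can hide is a deterministic curve $g$ once they are conditioned on.

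**Proposition 2 (Rigidity of running averages).** Let $\Theta$ be countable and let $(\xi_j)_{j\in\mathbb Z}$ be stationary with values in $[0,1]^\Theta$. Let $g:\{0,1,\dots\}\to\ell^\infty(\Theta)$ be deterministic, with $\|g(t)\|\le\gamma t/2$ for $t\le H$. Set $S_s(t)=\xi_{s+1}+\dots+\xi_{s+t}$ and
$$T_s=\sup\big\{T\ge0:\ \|S_s(t)-t\xi_{s+1}-g(t)\|\le3\varepsilon t\ \text{ for all }t\le T\big\},$$
where $t$ and $T$ are integers. There exist deterministic $T^\dagger\in\mathbb N\cup\{\infty\}$ and $c\in\ell^\infty(\Theta)$ with the following properties.

(a) $\mathbb P(T_0>T^\dagger)\le4/N$.

(b) $\|S_0(t)/t-\xi_1-ct/2\|\le5\gamma$ for all $1\le t\le T_0\wedge T^\dagger$.

(c) The variable
$$\Gamma=\sup_{t\le T_0\wedge T^\dagger}\ \sup_{\tau\in\Theta}\ \frac{t\,c(\tau)^+}{\xi_1(\tau)+1/(2N)}$$
satisfies, for every $\beta\in(0,1)$,
$$\mathbb E\min(\Gamma,1/\beta-1)\le\log(1/\beta)+1/(\beta N).$$

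The proof is given in Appendix A.2. Parts (a) and (b) say that a hidden change is essentially linear, whatever its time scale. Part (c) bounds the increase relative to the initial value. It does so for all coordinates at once, which is what allows a data-driven threshold.

### 4.2. FDR control and power

**Theorem 1 (Global FDR control).** For every model in $\mathfrak M$, Algorithm 1 satisfies
$$\sup_{T\ge1}FDR_T\le\psi(\beta)+\frac{20}N\qquad\text{and}\qquad FDR^*\le\psi(\beta)+\frac{20}N .$$

The proof is given in Appendix A.3. The bound is nonasymptotic and involves no feature of the model. Since $\psi$ increases from $0$ to $1$, a target level $\alpha$ is met by taking $\psi(\beta)<\alpha$ and $N\ge20/(\alpha-\psi(\beta))$. For instance, $\psi^{-1}(0.1)\approx0.038$.

**Remark (Anomalies at arbitrary times).** In a stream of events such as transactions, anomalies are added to the normal events rather than substituted for them. One then observes the unordered pair $\{Y_t,Z_t\}$, where the score $-\infty$ means that there is no event. Let $x_j$ count both kinds of events. Theorem 1 then holds for every $Z$ independent of $Y$, with no assumption on when anomalies occur (Appendix A.3).

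**Theorem 2 (Power).**

(i) Suppose that $Y$ and $Z$ are stationary and ergodic. Fix $N$ and a threshold $\tau$ with $F_0(\tau)+1/N<\beta F(\tau)$. Then
$$\mathbb P\big(d_t=1\text{ for every }t>N^2m\text{ such that }X_t>\tau\big)\longrightarrow1\qquad(m\to\infty).$$

(ii) As $N\to\infty$ with $m\ge N^{19}$, Algorithm 1 reproduces $BH_\beta$.

The proof is given in Appendix A.4. In (i), the threshold $\tau$ can be taken arbitrarily close to $\tau_\beta$ by choosing $N$ large. Ergodicity is thus used for power only, and no rate of convergence needs to be known.

## 5. Comparison against any competitor

The logarithm in $\psi$ belongs to the problem and not to Algorithm 1.

**Theorem 3 (Optimality).**

(i) Every sequence of detectors that reproduces $BH_\beta$ satisfies
$$\liminf_{n\to\infty}\ \sup_{\mathfrak M}FDR^*\ge\psi(\beta).$$

(ii) Suppose that $\theta=\log(1/\beta)\ge4$. Every sequence of detectors with the power of $BH_\beta$ satisfies
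$$\liminf_{n\to\infty}\ \sup_{\mathfrak M}\ \sup_TFDR_T\ge\frac\beta2\cdot\frac{\theta-1}{\theta+2}\,(\theta-2\log\theta).$$
The right-hand side is equivalent to $\psi(\beta)$ as $\beta\to0$.

The proof, in Appendix A.5, makes the sawtooth example precise. Together, the three theorems identify the minimax value.

**Corollary 1.** For every $\beta\in(0,1)$, the minimum of $\limsup_n\sup_{\mathfrak M}FDR^*$ over all sequences of detectors that reproduce $BH_\beta$ equals $\beta\big(1+\frac12\log\frac1\beta\big)$. Algorithm 1 attains it.

Finally, the independence between $Y$ and $Z$ cannot be dropped.

**Proposition 3.** Suppose that a detector raises infinitely many alarms with probability $p$ in some iid mixture with anomaly proportion $\pi$. Then there is a jointly stationary pair $(Y,Z)$, independent of $A$, for which $\liminf_TFDR_T\ge(1-\pi)p/5$.

The proof is given in Appendix A.6. The bound does not improve as $n$ grows.

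## 6. Conclusion

One finite calibration set suffices to control FDR over an unlimited horizon for every stationary reference process, even when the anomalies drift. The only changes that escape a stability check are essentially linear, and they raise the level from $\beta$ to exactly $\psi(\beta)$.

Three limitations remain.

- The powers of $N$ were chosen to keep the proofs short. The resulting calibration sizes are far from practical.
- The detector stops when the observed distribution changes appreciably, even if the anomalies alone caused the change.
- For FDR at fixed times, the optimal level is determined only to first order in $\beta$.

## Appendix A: Proofs

One counting fact is used several times. Let $(E_s)_{s\in\mathbb Z}$ be the shifts of an event of a stationary process. If almost surely at most $q$ of any $L$ consecutive events $E_s$ occur, then taking expectations gives $\mathbb P(E_0)\le q/L$.

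### A.1. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Let $B_j$ be the event that $\|y_j-y_i\|>\varepsilon$ for some $i$ with $j-H\le i<j$. Let $E_j$ be the event that $B_j$ occurs and none of the $N^5-H$ preceding events $B_i$ does. The counting fact gives $\mathbb P(E_j)\le1/(N^5-H)$.

On $\Omega_1^c$ the calibration check succeeds, so no $B_j$ with $H-N^5<j\le0$ occurs. On the other hand, some $B_j$ with $1\le j\le H$ occurs, and $E_j$ holds for the first such $j$. Hence $\mathbb P(\Omega_1^c)\le H/(N^5-H)\le2/N$. ∎

*Proof of Proposition 1.* Write $k=k(T)$. There is no alarm if the detector is inactive or if $U>k$. So assume that it is active and that $U\le k-N$, and put $\rho=x_1(\hat\tau)$.

On $\Omega_1$, comparison with $y_0$ gives
$$\|y_j-C\|\le2\varepsilon\qquad(1\le j\le H).\tag{3}$$
The number of false alarms is therefore at most $m(k-U+1)(C(\hat\tau)+2\varepsilon)$. By (2) at $i=k$ and $i=U$, the number of alarms is at least
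$$m\big[(k-U)\rho-\varepsilon(k+U)\big]\ge m(k-U)\big[\rho-\varepsilon(1+2N)\big].$$
By (1), $C(\hat\tau)+2\varepsilon\le\beta[\rho-\varepsilon(1+2N)]$. Thus $FDP_T\le\beta(1+1/N)$. ∎

### A.2. Proof of Proposition 2

Write $v_s=\xi_{s+1}$. Let $t^*$ be the first $t$ such that $\|g(t)\|>\gamma t$, so that $t^*>H$. If $t^*=\infty$, the choice $T^\dagger=\infty$ and $c=0$ works. Assume from now on that $t^*<\infty$, and set $M=N^4t^*$.

**Step 1: the curve is rarely followed up to time $M$.** Fix a realization and an index $s$ with $T_s\ge M$. Let $s=s_1<\dots<s_q$ be the indices in $[s,s+t^*)$ with $T_{s_i}\ge M$. Put $s_{q+1}=s+t^*$ and $\ell_i=s_{i+1}-s_i$.

For $i\le q$, the bound $0\le\xi_j\le1$ gives $\|S_{s_i}(M)-S_s(M)\|\le t^*$. Using the definitions of $T_s$ and $T_{s_i}$ at time $M$,
$$\|v_{s_i}-v_s\|\le N^{-4}+6\varepsilon .$$
The identity $S_s(t^*)=\sum_iS_{s_i}(\ell_i)$ then yields
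$$\gamma t^*<\|g(t^*)\|\le\sum_{i=1}^q\|g(\ell_i)\|+(N^{-4}+12\varepsilon)t^* .$$

Suppose that $q\ge2$, so that every $\ell_i<t^*$. Let $\Lambda$ be the sum of those $\ell_i$ that are at most $H$. Then $\sum_i\|g(\ell_i)\|\le\gamma t^*-\gamma\Lambda/2$, and hence $\Lambda\le3t^*/N$. It follows that
$$q\le\Lambda+t^*/H\le4t^*/N .$$
The bound $q\le4t^*/N$ also holds when $q=1$, because $t^*>H$. Apply it to the first index with $T_s\ge M$ in any window of length $t^*$. The counting fact gives $\mathbb P(T_0\ge M)\le4/N$.

**Step 2: choice of $T^\dagger$ and proof of (a).** Call an integer $T\in[t^*,M]$ *admissible* if $\mathbb P(T_0\ge T,\,T_h\ge T)>0$ for some integer $h\in[t^*/N,t^*/2)$. Let $T^\dagger$ be the largest admissible integer, or $t^*-1$ if there is none.

If $T^\dagger=M$, then (a) follows from Step 1. Otherwise $T^\dagger+1$ is not admissible. Almost surely, no two indices with $T_s>T^\dagger$ are then at a distance belonging to $[t^*/N,t^*/2)$. A window of $\lceil t^*/2\rceil$ consecutive integers thus contains at most $t^*/N+1$ of these indices. So $\mathbb P(T_0>T^\dagger)\le2/N+2/t^*\le4/N$.

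If no integer is admissible, (b) and (c) hold with $c=0$. Assume henceforth that $T^\dagger$ is admissible, with lag $h$.

**Step 3: choice of $c$ and proof of (b).** Pick one realization with $T_0,T_h\ge T^\dagger$. Let $\Delta$ be the value of $v_h-v_0$ in that realization, and put $c=\Delta/h$. These two vectors are now deterministic. In that realization, $S_0(t+h)=S_0(h)+S_h(t)$ gives
$$\|g(t+h)-g(t)-g(h)-t\Delta\|\le6\varepsilon(t+h)\qquad(0\le t\le T^\dagger-h).\tag{4}$$
Taking $t=h$ and using $2h<t^*$ shows that $\|\Delta\|\le4\gamma+12\varepsilon\le5\gamma$.

Return to an arbitrary realization. Put $T'_s=T_s\wedge T^\dagger$ and $w_s=S_s(h)/h$. Since $h(w_{s+t}-w_s)=S_s(t+h)-S_s(t)-S_s(h)$, inequality (4) implies
$$\|w_{s+t}-w_s-ct\|\le12\varepsilon M/h\le12N^{-4}\le\gamma\qquad(0\le t\le T'_s-h).\tag{5}$$
Moreover, since $h<t^*$,
$$\|S_0(r)-rv_0\|\le(\gamma+3\varepsilon)r\qquad(0\le r\le h\wedge T_0').\tag{6}$$

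Let $t\le T_0'$ and write $t=r+qh$ with $0\le r<h$. Then $S_0(t)=S_0(r)+h\sum_{i=0}^{q-1}w_{r+ih}$. By (5) and (6),
$$\Big\|S_0(t)-tv_0-\Delta\sum_{i=0}^{q-1}(r+ih)\Big\|\le(2\gamma+3\varepsilon)t .$$
The sum equals $\frac{t^2}{2h}-\frac t2+\frac{r(h-r)}{2h}$, which is within $t/2$ of $\frac{t^2}{2h}$. As $\|\Delta\|\le5\gamma$, this proves (b).

**Step 4: proof of (c).** If $c$ has no positive coordinate, then $\Gamma=0$. Otherwise, define the stationary sequence
$$D_s=\inf_{\tau:\,c(\tau)>0}\frac{w_s(\tau)+1/(4N)}{c(\tau)} .$$
In the sawtooth example, $D_s$ is roughly the time elapsed since the bottom of the tooth. It is finite and satisfies
$$1/D_s\le h/D_s\le4N\|\Delta\|\le20N^{-2}.\tag{7}$$

Put $\zeta=4N^{-2}$. At each coordinate, the error in (5) is at most $\zeta\,(w_{s+t}(\tau)+1/(4N))$. Dividing by $c(\tau)>0$ and taking infima gives
$$(1-\zeta)D_{s+t}\le D_s+t\le(1+\zeta)D_{s+t}\qquad(0\le t\le T_s'-h).\tag{8}$$

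Let $\kappa=1/\beta-1$. Each index $s$ sends a mass $1/D_s$ to every index $s+t$ with $1\le t\le\min(T_s'-h,\kappa D_s)$. By stationarity, the expected mass sent by $0$ equals the expected mass received by $0$.

*Mass sent.* By (7), it is at least $\min(T_0'/D_0,\kappa)-40N^{-2}$. If $T_0'\ge h$, then (6) gives $w_0+1/(4N)\le v_0+1/(2N)$, so that $\Gamma\le T_0'/D_0$. If $T_0'<h$, then $\Gamma\le2N\|\Delta\|\le10N^{-2}$. In both cases, the mass sent is at least $\min(\Gamma,\kappa)-40N^{-2}$.

*Mass received.* Put $D'=(1-\zeta)D_0$. If $-t$ sends mass to $0$, then (8) and $t\le\kappa D_{-t}$ give
$$D_{-t}\ge D'-t,\qquad D_{-t}\ge\beta D',\qquad t\le(1-\beta)(1+\zeta)D_0 .$$
By the first inequality, the senders with $t\le(1-\beta)D'-1$ contribute at most
$$\int_0^{(1-\beta)D'}\frac{dz}{D'-z}=\log(1/\beta).$$
By the third, there are at most $2\zeta D_0+2$ other senders. By the second and (7), they contribute at most
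$$\frac{2\zeta+2/D_0}{\beta(1-\zeta)}\le\frac{50}{\beta N^2}.$$

Therefore $\mathbb E\min(\Gamma,\kappa)\le\log(1/\beta)+90/(\beta N^2)$. This proves (c), since $N\ge100$. ∎

### A.3. Proof of Theorem 1

**Step 1: reduction to Proposition 2.** Split $x_j=f_j+a_j$ into its normal and anomalous parts:
$$f_j(\tau)=\frac1m\sum_{t\in I_j}(1-A_t)\mathbb 1[Y_t>\tau],\qquad a_j(\tau)=\frac1m\sum_{t\in I_j}A_t\mathbb 1[Z_t>\tau].$$
Put $\xi_j=(1-\pi)y_j$. Let $\Omega_2$ be the event that $\|\sum_{j=1}^t(f_j-\xi_j)\|\le\varepsilon t$ for all $t\ge1$.

The maximal form of Hoeffding's inequality [7] states that, for $L$ independent centered variables each ranging over an interval of length one, some partial sum exceeds $\varepsilon L$ in absolute value with probability at most $2e^{-2\varepsilon^2L}$. Condition on $Y$ and sort $Y_1,\dots,Y_{tm}$ in decreasing order. The values of $m\sum_{j=1}^t(f_j-\xi_j)$ are then partial sums of the variables $\pi-A_u$. Since $\varepsilon^2m\ge N$,
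$$\mathbb P(\Omega_2^c)\le\sum_{t\ge1}2e^{-2Nt}\le1/N .$$

Now condition on $(A,Z)$. The law of $Y$ is unchanged, and
$$g(t)=ta_1-(a_1+\dots+a_t)$$
is deterministic. Take $\Theta=\mathbb Q$ and define $S_0$ and $T_0$ as in Proposition 2. Then
$$S_0(t)-t\xi_1-g(t)=\sum_{j=1}^t(\xi_j-f_j)+\Big(\sum_{j=1}^tx_j-tx_1\Big)+t(f_1-\xi_1).$$
Hence $T_0\ge K$ on $\Omega_2$.

If $g$ satisfies the hypothesis of Proposition 2, let $T^\dagger$, $c$ and $\Gamma$ be given by that proposition. Otherwise, set $T^\dagger=\infty$ and $\Gamma=0$. Let
$$\Omega=\Omega_1\cap\Omega_2\cap\{T_0\le T^\dagger\}.$$

**Step 2: a pathwise bound.** The claim is that on $\Omega$, for every $T$ with $k=k(T)\ge H$,
$$FDP_T\le\beta+\frac\beta2\min(\Gamma,1/\beta-1)+\frac9N .\tag{9}$$

One may assume that the detector is active. Then $\Omega_1$ gives $\|S_0(t)-t\xi_1\|\le\varepsilon t$ for $t\le H$. Since $T_0\ge K\ge H$, it follows that $\|g(t)\|\le4\varepsilon t\le\gamma t/2$ for $t\le H$. So Proposition 2 does apply, and part (b) holds for all $t\le k$.

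The functions $C$ and $x_j,y_j,f_j$, $1\le j\le k+1$, are right-continuous step functions. Choose a rational $\tau>\hat\tau$ at which they all take the same values as at $\hat\tau$. All functions below are evaluated at $\tau$. Put
$$\rho=x_1,\qquad v=\xi_1,\qquad b=kc^+ .$$
By (1) and (3), $\rho\ge1/N$ and $v+1/(2N)\le\beta\rho$. The definition of $\Gamma$ then gives
$$\frac v\rho\le\beta,\qquad\frac{v+b}\rho\le\beta(1+\Gamma).\tag{10}$$

Next, the final normal rate $v+b$ cannot be much larger than the observed rate $\rho$. Suppose that $c>0$ and let $k'=\lceil k/N\rceil$. Part (b) at the times $k$ and $k-k'$ gives
$$S_0(k)-S_0(k-k')\ge k'(v+b)(1-1/N)-10\gamma k .$$
By $\Omega_2$, the inequality $f_j\le x_j$ and (2), the left-hand side is at most $k'\rho+4\varepsilon k$. Dividing by $k'\ge k/N$ yields $(v+b)(1-1/N)\le\rho+11N^{-2}$. Therefore
$$\frac{v+b}\rho\le1+\frac{13}N .\tag{11}$$
This also holds when $c\le0$, by (10).

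By $\Omega_2$ and part (b), the number of false alarms is at most
$$m\Big(\sum_{j=1}^kf_j+1\Big)\le mk\,(v+b/2+6\gamma).$$
By (2), $U\le N^2$ and $k\ge N^4$, the number of alarms is at least
$$m\big[k(\rho-\varepsilon)-N^2\big]\ge mk\rho\,(1-2/N).\tag{12}$$
Since $FDP_T\le1$, these two bounds imply
$$FDP_T\le\frac v{2\rho}+\frac{v+b}{2\rho}+\frac6{N^2}+\frac2N .$$
Inserting (10) and (11) proves (9).

**Step 3: expectation.** Fix $T$. By (9) and Proposition 1, the bound (9) holds on $\Omega$ whatever the value of $k(T)$, unless $k(T)-N<U\le k(T)$. This last event has probability at most $1/N$, because $U$ is independent of the data. Use Lemma 1 and parts (a) and (c) of Proposition 2 conditionally on $(A,Z)$, then integrate:
$$FDR_T\le\beta+\frac\beta2\log\frac1\beta+\frac1{2N}+\frac9N+\frac{2+1+4+1}N\le\psi(\beta)+\frac{18}N .$$

For $T\ge n$, either $k(T)\ge H$ or $k(T)=K$. So on $\Omega$, and outside the single event $\{K-N<U\le K\}$, the bound (9) holds for all $T\ge n$ simultaneously. The same computation then bounds $FDR^*$. ∎

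For the event streams of the Remark, take $f_j=\xi_j=y_j$ and let $a_j$ be the empirical tail function of $Z$ on $I_j$. The value $\hat\tau=-\infty$ is allowed. The event $\Omega_2$ is then certain. The only other change is that $x_j\le2$, which replaces $2/N$ by $3/N$ in (12). The remainder stays below $20/N$.

### A.4. Proof of Theorem 2

(i) By the ergodic theorem, the empirical tail functions of $Y$ and $Z$ converge almost surely at each point $u$. Given $(Y,Z)$, the variables $(A_t-\pi)(\mathbb 1[Z_t>u]-\mathbb 1[Y_t>u])$ are independent, bounded and centered, so their averages tend to zero almost surely. Thus the empirical tail function of $X$ converges to $F$ at each point. The same holds with $\ge$ in place of $>$, and the Glivenko–Cantelli argument makes all these convergences uniform.

The number of calibration subseries is fixed, and they all have the same law. Hence, in probability as $m\to\infty$,
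$$\max_{-N^5<j\le0}\|y_j-F_0\|\to0,\qquad\sup_{i\ge1}\Big\|\frac{x_1+\dots+x_i}i-F\Big\|\to0 .\tag{13}$$
With probability tending to one, the calibration check succeeds, $K=\infty$, and $\tau$ satisfies (1). Then $\hat\tau\le\tau$, which proves the claim.

(ii) The empirical distribution function of $L$ iid variables deviates from its mean by more than $u$ in supremum norm with probability at most $2e^{-2Lu^2}$ [16]. So both quantities in (13) are at most $\varepsilon/2$, except with probability at most
$$2N^5e^{-N/2}+\sum_{i\ge1}2e^{-iN/2}\longrightarrow0 .$$
Outside this exceptional event, the calibration check succeeds and $K=\infty$. Every solution $\tau$ of (1) then satisfies $F_0(\tau)<\beta F(\tau)$. Hence $\hat\tau\ge\tau_\beta$, and there is no alarm if $\tau_\beta=\infty$.

If $\tau_\beta<\infty$, fix $\tau$ with $F_0(\tau)<\beta F(\tau)$. It satisfies (1) for large $N$, so that $\tau_\beta\le\hat\tau\le\tau$. The limiting frequency of disagreement is at most $F(\tau_\beta)-F(\tau)$. By right-continuity, $\tau$ can be chosen to make this arbitrarily small. ∎

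### A.5. Proof of Theorem 3

**The construction.** Let $r=1-\beta$, let $\theta>0$, and let $\lambda>0$ be small. Put $\pi=\lambda(\theta+r)$ and $\beta'=\beta(1-\pi)$. For $u\in[0,1]$ and $z\in[0,r]$, define measures $\mu_u$ and $\nu_z$ that are uniform on each of three zones, with the following masses.

| | low zone $[0,1)$ | middle zone $[1,2)$ | top zone $[2,3]$ |
|---|---|---|---|
| $\mu_u$ | $1-\pi-\lambda u$ | $\lambda u$ | $0$ |
| $\nu_z$ | $\lambda z$ | $\lambda(r-z)$ | $\lambda\theta$ |

Their total masses are $1-\pi$ and $\pi$, and
$$\mu_{s+z}+\nu_z=\mu_s+\nu_0 .\tag{14}$$
Let $\mathbb Q_s$ be the iid mixture with reference law $\mu_s/(1-\pi)$ and anomaly law $\nu_0/\pi$.

For $L>0$, define a model $\mathbb P_L\in\mathfrak M$ as follows. A phase $\sigma$ is uniform on $[0,1)$. Given $\sigma$, the $Y_t$ are independent with laws $\mu_{\{\sigma+t/L\}}/(1-\pi)$, where the braces denote the fractional part. The process $Y$ is stationary because rotations preserve the uniform law. The $Z_t$ are independent with laws $\nu_{\min(t/L,r)}/\pi$.

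Fix $n$ and $s\in(0,1)$, and let $T<L\min(r,1-s)$. Given $\sigma=s$, identity (14) shows that $X_1,\dots,X_T$ are iid with law $\mu_s+\nu_0$. They are also independent of the calibration set. For $L>n/s$, the law of the calibration set is within $n^2\lambda/((1-\pi)L)$ in total variation of its law under $\mathbb Q_s$. This proves the following fact.

> $(\star)$ Given $\sigma=s$, the joint law of the data and decisions up to time $T$ is within $o(1)$ in total variation of their law under $\mathbb Q_s$, as $L\to\infty$.

**Proof of (i).** Let $\tau_s$ be the threshold $\tau_\beta$ of $\mathbb Q_s$, and let $\rho_s=(\mu_s+\nu_0)(\tau_s,\infty)$. Then $\tau_s\le2$, so $\rho_s\ge\lambda\theta$. By continuity, $\mu_s(\tau_s,\infty)=\beta'\rho_s$.

Take $z=\min(r,1-s)$ and $T=\lceil zL\rceil-1$, which exceeds $n$ for large $L$. The map $u\mapsto\mu_u$ is affine. By the law of large numbers, given $\sigma=s$, the FDP of the rule $\mathbb 1[X_t>\tau_s]$ at time $T$ converges in probability to
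$$\varphi(s)=\frac12\Big(\beta'+\frac{\mu_{s+z}(\tau_s,\infty)}{\rho_s}\Big).$$

Changing $q$ decisions of a rule that raises $R\ge1$ alarms changes its FDP by at most $2q/R$. Let $e_n(s)$ be the upper limit in $T$ of the disagreement frequency in Definition 2, under $\mathbb Q_s$. By $(\star)$,
$$\liminf_{L\to\infty}\mathbb E_L\Big[\sup_{T\ge n}FDP_T\ \Big|\ \sigma=s\Big]\ge\big(\varphi(s)-2e_n(s)/\rho_s\big)^+ .$$
Since $e_n(s)\to0$, two applications of Fatou's lemma give
$$\liminf_n\sup_{\mathfrak M}FDR^*\ge\int_0^1\varphi(s)\,ds .$$

It remains to find the limit of $\varphi(s)$ as $\lambda,\theta\to0$. The ratio $\mu_s(\tau,\infty)/(\mu_s+\nu_0)(\tau,\infty)$ is nonincreasing in $\tau<3$. At $\tau=1$ it equals $s/(s+r+\theta)$.

- If $s>\beta$, then $z=1-s$, and eventually $\tau_s\in(1,2)$. Hence $\mu_1(\tau_s,\infty)=\mu_s(\tau_s,\infty)/s$, and $\varphi(s)\to(\beta+\beta/s)/2$.
- If $s<\beta$, then $z=r$, and eventually $\tau_s\in(0,1)$. In that case $\rho_s=\pi/(1-\beta')$, so $\rho_s\ge\lambda r$ and $1-\tau_s=O(\lambda)$. By (14), $\mu_{s+r}(\tau_s,\infty)=\rho_s-\lambda\theta-\lambda r(1-\tau_s)$. Hence $\varphi(s)\to(\beta+1)/2$.

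By bounded convergence,
$$\int_0^1\varphi(s)\,ds\longrightarrow\int_0^1\frac{\beta+\min(1,\beta/s)}2\,ds=\psi(\beta).$$

**Proof of (ii).** Take $\theta=\log(1/\beta)$ and $z=1-1/\theta$, so that $z<r$. Consider phases $s\in J=(\beta\theta,1/\theta)$.

Let $q=\beta'\theta/s\in(0,1)$. Under $\mathbb Q_s$,
$$\mu_s(2-q,\infty)=\beta'\lambda\theta<\beta'F(2-q).$$
So $\tau_\beta\le2-q$, and $\pi F_1(\tau_\beta)\ge\lambda\theta+\lambda rq$.

Put $p_s(t)=\mathbb Q_s(d_t=1,\ 1\le X_t<2)$. Under $\mathbb Q_s$, a point of the low zone is never anomalous. Given the data, a point of the middle zone is anomalous with probability $r/(s+r)$. Hence
$$\mathbb Q_s(d_t=1,A_t=1)\le\lambda\theta+\frac{r\,p_s(t)}{s+r}.$$
Let $G_n(t)=\int_Jp_s(t)(s+r)^{-1}\,ds$. The power assumption and Fatou's lemma yield
$$\liminf_n\ \liminf_T\ \frac1T\sum_{t\le T}G_n(t)\ge\int_J\frac{\lambda\beta'\theta}s\,ds=\lambda\beta'\theta\,(\theta-2\log\theta).\tag{15}$$

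Now fix $n$, let $T\to\infty$, and work under $\mathbb P_L$ with $L=T/z$. Condition on $\sigma=s\in J$, on the data and on the seed. A point of the middle zone at time $t\le T$ is normal with probability $(s+t/L)/(s+r)$. For small $\lambda$, a point of the low zone is normal with probability at least $1/2$. Put
$$V=\sum_{t\le T}\frac{t\,d_t\,\mathbb 1[1\le X_t<2]}{L(s+r)},\qquad R=\sum_{t\le T}\mathbb 1[X_t\ge1],$$
and let $R_0$ be the number of alarms in the low zone. When $R\ge1$, the conditional mean of $FDP_T$ is at least
$$\frac{V+R_0/2}{R+R_0}\ge\min\Big(\frac VR,\frac12\Big).$$

Given $\sigma=s$, one has $R/T\to\lambda(\theta+s+r)\in[4\lambda,\lambda(\theta+2)]$ in probability, and $V/T\le\lambda+o_{\mathbb P}(1)$. So the minimum equals $V/R$ with probability tending to one. Using $(\star)$ and integrating over $s\in J$ by bounded convergence,
$$FDR_T\ge\frac z{\lambda(\theta+2)}\cdot\frac{W(T)}{T^2}-o(1),\qquad\text{where }W(T)=\sum_{t\le T}tG_n(t).\tag{16}$$

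Summation by parts gives
$$\sum_{t\le T}G_n(t)=\frac{W(T)}T+\sum_{t<T}\frac{W(t)}{t(t+1)} .$$
Consequently $\liminf_TT^{-1}\sum_{t\le T}G_n(t)\le2\limsup_TW(T)/T^2$. Together with (15) and (16), this shows that
$$\liminf_n\ \sup_{\mathfrak M}\ \sup_TFDR_T\ge\frac{z\beta'\theta\,(\theta-2\log\theta)}{2(\theta+2)} .$$
Since $z\theta=\theta-1$, letting $\lambda\to0$ completes the proof. ∎

### A.6. Proof of Proposition 3

Let $\mathcal P_0$ and $\mathcal P_1$ be the two laws of the mixture, and let $\mathcal P=(1-\pi)\mathcal P_0+\pi\mathcal P_1$. Let $(B_t)_{t\in\mathbb Z}$ be a stationary Markov chain on $\{0,1\}$ that changes state with probability $q\in(0,1/2)$ at each step. Given $B$, draw the pairs $(Y_t,Z_t)$ independently, from $\mathcal P_0\otimes\mathcal P_1$ if $B_t=0$ and from $\mathcal P\otimes\mathcal P$ if $B_t=1$.

Let $E$ be the event that $B_t=0$ throughout the calibration period. For $q$ small enough, $\mathbb P(E)=(1-q)^{n-1}/2\ge2/5$.

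In both states, $X_t$ has law $\mathcal P$. So given $E$, the data have the same law as in the iid mixture and are independent of $B$. When $B_t=1$, the label $A_t$ is independent of the data. Given $E$, the data and the seed, the probability that $A_t=0$ is therefore at least
$$(1-\pi)\,\mathbb P(B_t=1\mid E),$$
which tends to $(1-\pi)/2$.

When infinitely many alarms are raised, the conditional mean of $FDP_T$ thus has a lower limit of at least $(1-\pi)/2$. Fatou's lemma gives
$$\liminf_TFDR_T\ge\frac25\cdot p\cdot\frac{1-\pi}2=\frac{(1-\pi)p}5 .\qquad∎$$
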